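\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\low}{\mathrm{low}}

\begin{document}

\title{Smoothed Recovery of Minimal Indices and Nonderogatory Eigenvalues of Rectangular Matrix Polynomials from Inexact Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
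Linearizations of rectangular matrix polynomials are known to be globally backward stable~\cite{DB,DLPV}. This does not ensure that the eigenstructure is found, since the generic answer, with no eigenvalues at all, always has arbitrarily small backward error. We show that the true answer can be recovered in the sense of smoothed analysis. Consider the complex matrix polynomials with any prescribed minimal indices and eigenvalue multiplicities, the eigenvalues being free to move and each having one elementary divisor. Draw $P$ from this set with a Gaussian weight of width $\sigma$, centred at any point of its closure of norm at most one. With probability at least $1-\tau$, a deterministic algorithm returns the normal rank, minimal indices and multiplicities of $P$ exactly from every perturbation of size $\delta\le(\sigma\tau/N)^{2c}$. Here $N$ is the size of the companion form and $c$ is an absolute constant. The eigenvalue errors and the global backward error are at most $(N/\sigma\tau)^c\delta$, however long the Jordan chains are. The algorithm is not told the structure and uses a number of arithmetic operations polynomial in $N$ and $\log(1/\delta)$. No gap or condition number is assumed. Derogatory eigenvalues are not covered, and minimal bases are not computed.
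\end{abstract}

\section{Introduction}

Rectangular and singular matrix polynomials $P(\lambda)=\sum_{i=0}^k\lambda^iA_i$ arise throughout linear systems theory, where their eigenvalues and minimal indices describe uncontrollable modes, system zeros and controllability indices~\cite{Kai}. These quantities are usually computed by passing to a linearization and applying the staircase algorithm~\cite{VD}. Das and Bora~\cite{DB} constructed vector spaces of generalized linearizations for rectangular polynomials and showed how to trim them to strong linearizations. Extending~\cite{VDD,DLPV}, they proved that many of these are globally backward stable: the computed eigenstructure is the exact one of a nearby polynomial.

For a non-square polynomial this leaves the main question open. Polynomials with no eigenvalues and with generic minimal indices are dense. Hence a procedure that ignores its input and reports this structure is globally backward stable. What one wants is the structure that $P(\lambda)$ had before it was perturbed.

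The staircase algorithm seeks this structure through a sequence of rank decisions, and it can fail under very small perturbations~\cite{EM}. Reducing subspaces have a perturbation theory for perturbations that preserve their dimensions~\cite{DK}. For square matrices, Zeng and Li~\cite{ZL} build on Kahan's observation~\cite{Kah} that multiple roots can be well conditioned once their multiplicities are fixed. They give a locally convergent iteration for a known Jordan structure, together with a practical method for finding that structure. Polynomial complexity bounds for the Jordan form are known for exact input~\cite{DKRS}. Eigenvalues of singular problems can also be computed by random regularization~\cite{HMP}, and the simple ones have a probabilistic condition theory~\cite{LN}. None of these results bounds, polynomially in the dimensions alone, the noise from which a nongeneric structure can be recovered.

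No such bound can hold for every polynomial, since polynomials of one structure can be arbitrarily close to those of another. We therefore use smoothed analysis~\cite{ST}. In its usual applications to condition numbers and eigenvalues~\cite{BCL,BGKS}, the random perturbation makes the problem generic. Here that would destroy the answer, so we perturb \emph{within the set of polynomials having the given structure}, and allow an arbitrary error afterwards. Condition numbers on the varieties of matrices of bounded rank were studied on average in~\cite{BP}.

The goal of this paper is to prove that in this model the structure can be recovered in polynomial time from inverse polynomial noise (Theorem~\ref{main}). The rank, the minimal indices, the multiplicities and the centre of the distribution are arbitrary. The restriction is that each eigenvalue is free to move and has a single elementary divisor. Thus a number of correct digits logarithmic in the dimensions suffices, with no assumption on the separation of the eigenvalues or on the transformation to Kronecker form.

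The proof has two parts. Section~\ref{random} shows that a unitary triangular form of the companion pencil is well conditioned with high probability. It uses an integration by parts in the style of the Chern--Levine--Nirenberg inequalities~\cite{Dem}, and the trimmed linearizations of~\cite{DB} carry the estimates from pencils to polynomials. Section~\ref{systems} shows how to exploit this triangular form without computing it. We write down two singular linear systems whose solutions give rational functions with poles at the minimal indices and at the eigenvalues. The first is modelled on the moment map equations for quiver representations, whose solvability is governed by the dimensions of the direct summands~\cite{CB}. The values we need are estimable functions in the sense of statistics~\cite{RM}, and Tikhonov regularization computes them stably. Section~\ref{algorithm} gives the algorithm and its error analysis.

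\section{Definitions and notations}

Polynomials are complex, of size $m\times n$ and grade $k\ge1$. By transposition we may assume $m\ge n$. The norm $\|\cdot\|$ of a matrix, a polynomial or a tuple of these is the Euclidean norm of all its coefficients. The \emph{complete eigenstructure} consists of the finite and infinite elementary divisors and the left and right minimal indices.

Let $H_j(\lambda)=\lambda[\,0\ \ I_j\,]-[\,I_j\ \ 0\,]$, of size $j\times(j+1)$, and put $B_0=H_{k-1}\otimes I_n$ and $\Lambda=[\lambda^{k-1},\dots,1]^T\otimes I_n$. The first companion form of $P$ is
\[
L_P=\begin{bmatrix}A_P\\B_0\end{bmatrix},\qquad A_P=[\,\lambda A_k+A_{k-1}\ \ A_{k-2}\ \cdots\ A_0\,].
\]
It has $p=m+(k-1)n$ rows and $q=kn$ columns, and we set $N=p+q$. It has the elementary divisors and left minimal indices of $P$, and its right minimal indices are those of $P$ increased by $k-1$.

A pencil $A$ satisfies $A\Lambda=P$ if and only if $A=A_P+ZB_0$ for a constant matrix $Z$. The corresponding pencils $\left[\begin{smallmatrix}A\\B_0\end{smallmatrix}\right]$ are trimmed linearizations in the sense of~\cite[Section 5]{DB}, and they are strictly equivalent to $L_P$.

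The letter $C$ denotes absolute constants, which may change from one occurrence to the next. We use global backward stability in the following weak form.

\begin{theorem}[{\cite[Section 6]{DB}, \cite{DLPV}}]\label{gbs}
If $\|L-L_P\|\le N^{-C}$, then $L$ is strictly equivalent to $L_{P+\Delta P}$ for some $\Delta P$ of grade $k$ with $\|\Delta P\|\le N^C(1+\|P\|)\|L-L_P\|$.
\end{theorem}

\begin{definition}[Nonderogatory bundle]
Fix lists of left and right minimal indices and positive integers $a_1,\dots,a_s$, where $s\ge0$. The \emph{nonderogatory bundle} $\cB$ consists of the polynomials with these minimal indices whose elementary divisors are $(\lambda-\mu_1)^{a_1},\dots,(\lambda-\mu_s)^{a_s}$ for some distinct $\mu_i\in\C$, with none at infinity. We assume that $\cB$ is nonempty.
\end{definition}

Every polynomial $P_0$ lies in the closure of the nonderogatory bundle given by its own minimal indices and algebraic multiplicities, that of $\infty$ included. To see this, perturb the Kronecker form of $L_{P_0}$ and apply Theorem~\ref{gbs}.

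We shall see that $\cB$ has pure complex dimension, say $d$. Its volume is the $2d$-dimensional Hausdorff measure.

\begin{definition}[Smoothed distribution]\label{model}
Let $P_0\in\overline\cB$ with $\|P_0\|\le1$, and let $0<\sigma\le1$. The \emph{smoothed distribution} on $\cB$ has density proportional to $e^{-\phi}$ with respect to volume, where $\phi(P)=\|P-P_0\|^2/\sigma^2$.
\end{definition}

We fix a failure probability $0<\tau\le1$, put $\Gamma=N/(\sigma\tau)$, and write $a\lesssim b$ for $a\le\Gamma^Cb$. A polynomial in several variables is \emph{tame} if it has degree at most $N^C$ and integer coefficients of modulus at most $e^{N^C}$. A vector of at most $e^{N^C}$ tame polynomials is also called tame.

With a $p\times q$ pencil $L=\lambda X+Y$ we associate the linear maps
\[
\cT(S,T)=SL-LT,\qquad \cD W=XWY-YWX,
\]
where $S\in\C^{p\times p}$, $T\in\C^{q\times q}$ and $W\in\C^{q\times p}$. They satisfy
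\begin{equation}\label{ident}
\cT(XW,WX)=\cD W,\qquad \cT(YW,WY)=-\lambda\cD W,\qquad \tr(V\cD W)=-\tr(W\cD V).
\end{equation}

\section{Bundles of pencils and of matrix polynomials}

\subsection{Triangular forms}

For $P\in\cB$, arrange the Kronecker form $K(\mu)$ of $L_P$ in the following order:
\begin{enumerate}
\item the groups $I_\ell\otimes H_\epsilon$ of equal right singular blocks, with $\epsilon$ increasing;
\item the upper triangular Jordan blocks of $\mu_1,\dots,\mu_s$, with leading coefficient $I$;
\item the groups $I_\ell\otimes H_\eta^T$ of equal left singular blocks, with $\eta$ decreasing.
\end{enumerate}
Each group is a \emph{singular cell}, and each diagonal entry of a Jordan block is a \emph{regular cell}. Let cell $j$ have size $p_j\times q_j$. For a singular cell put $e_j=\epsilon$ or $e_j=-\eta-1$, so that $(e_j+1)p_j=e_jq_j$. The integers $e_j$ are distinct.

The cells partition every matrix whose dimensions are among $p$ and $q$. \emph{Triangular} means block upper triangular for this partition, and the subscript $\low$ denotes the strictly block lower part. Let $\cU(\mu)$ be the linear space of triangular pencils in which each regular cell of the $i$-th Jordan block has the form $x_j(\lambda-\mu_i)$.

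\begin{lemma}\label{tri}
Let $L=EK(\mu)F^{-1}$ with $E,F$ triangular and nonsingular. Then $\cT$ maps the triangular pairs onto $\cU(\mu)$. Every $(S,T)\in\ker\cT$ is triangular, and within each Jordan block all the diagonal entries of $S$ and $T$ are equal. For a singular cell, the equation $S'L_{jj}=L_{jj}T'$ implies $(e_j+1)\tr S'=e_j\tr T'$, and also $(\det S')^{e_j+1}=(\det T')^{e_j}$ if $S',T'$ are nonsingular.
\end{lemma}

\begin{proof}
We may assume $L=K(\mu)$. Let $K_1,K_2,\dots$ be its singular groups and Jordan blocks, in order. We use the standard description of the maps $(S,T)\mapsto SK_b-K_aT$ from~\cite{DE,EEK}. They are onto for $a<b$ and one to one for $a>b$. For $a=b$ and a singular group, the map is onto and its kernel consists of the pairs $(G\otimes I,G\otimes I)$. For a Jordan block of size $a_i$, the kernel consists of the pairs $S=T$ that are upper triangular and Toeplitz. In that case the triangular pairs have an image of dimension $a_i(a_i+1)-a_i=a_i^2$, which is the dimension of the corresponding part of $\cU(\mu)$. All the assertions follow.
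\end{proof}

In particular, the pencils obtained from $K(\mu)$ by triangular equivalences form a dense open subset of $\cU(\mu)$.

Let $\widehat\cC$ be the set of pairs $(EK(\mu)F^{-1},\mu)$ with arbitrary nonsingular $E,F$ and distinct $\mu_i$, and let $\cC$ be its projection to the space of pencils. Both are irreducible constructible sets. By Lemma~\ref{tri},
\begin{equation}\label{dimC}
\dim\cC=s+\dim\cU(\mu)+\sum_{j<l}(p_jp_l+q_jq_l).
\end{equation}
By generic smoothness, we may discard a proper subvariety invariant under strict equivalence and assume the following: $\cC$ is a manifold, Zariski open in its closure, and $\widehat\cC\to\cC$ is a finite holomorphic covering. We discard the corresponding polynomials from $\cB$ and put $\widehat\cB=\{(P,\mu):(L_P,\mu)\in\widehat\cC\}$. Lengths and volumes on $\widehat\cC$ and $\widehat\cB$ are pulled back from $\cC$ and $\cB$.

\subsection{Passing from pencils to polynomials}

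\begin{lemma}\label{product}
\begin{enumerate}
\item[(a)] Every $p\times q$ pencil $\Delta$ can be written as $\Delta=SL_P-L_PT+\left[\begin{smallmatrix}A_Q\\0\end{smallmatrix}\right]$ with $\|(S,T,Q)\|\le N^C(1+\|P\|)\|\Delta\|$.
\item[(b)] On a ball $\|B-B_0\|<e^{-N^C}$ there is a rational matrix $F(B)$, with $F(B_0)=I$ and $\|F(B)-I\|\le\frac12$, such that $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ is strictly equivalent to $L_{AF(B)\Lambda}$ for every $m\times q$ pencil $A$. Its entries have tame numerators and a tame common denominator that does not vanish on the ball.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(S_0,T)\mapsto S_0B_0-B_0T$ is onto, since $B_0$ is a permuted singular group. Each row of its matrix has at most one entry $1$, at most one entry $-1$ and zeros elsewhere. The matrix is therefore totally unimodular and has a right inverse with entries $0,\pm1$.

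For (a), use this right inverse to write the lower block of $\Delta$ as $S_0B_0-B_0T$. Let $A'$ be the upper block of $\Delta$ plus $A_PT$, and put $Q=A'\Lambda$. Then $A'=A_Q+ZB_0$ with $\|Z\|\le\|ZB_0\|$, and $S=\left[\begin{smallmatrix}0&Z\\0&S_0\end{smallmatrix}\right]$ is as required.

For (b), consider the linear system $EB_0=BF$. Choose a maximal square submatrix that is nonsingular at $B=B_0$. Give the remaining unknowns the values they have in $(E,F)=(I,I)$, and solve by Cramer's rule. The resulting numerators and denominator are tame, and the denominator is $\pm1$ at $B_0$. So $E$ and $F$ stay within $\frac12$ of the identity on a ball of the stated size. Finally, $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ is strictly equivalent to the trimmed linearization $\left[\begin{smallmatrix}AF\\B_0\end{smallmatrix}\right]$.
\end{proof}

It follows that the change of variables
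\begin{equation}\label{chart}
(P,Z,B)\longmapsto\begin{bmatrix}(A_P+ZB_0)F(B)^{-1}\\B\end{bmatrix}
\end{equation}
identifies the product of $\widehat\cB$ and the domain of $(Z,B)$ with an open subset of $\widehat\cC$. Hence $\cB$ is a manifold of pure dimension, and the discarded polynomials form a nowhere dense null set. Moreover, if $\Delta$ in (a) is tangent to $\cC$, then $Q$ is tangent to $\cB$.

\section{Conditioning of the triangular form of a random polynomial}\label{random}

We lift the smoothed distribution to $\widehat\cB$, giving equal weight to all sheets. The following crude estimate is proved in the appendix.

\begin{lemma}\label{volume}
For $R\ge2$, the part of $\widehat\cB$ where $\|P\|\le R$ has volume at most $R^{N^C}$. Let $f(P,\mu)$ be tame and not identically zero on $\widehat\cB$, and let $0<\varepsilon\le\frac12$. Then the subset of that part where $|f|<\varepsilon^{N^C}$ has volume at most $R^{N^C}\varepsilon^2$.
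\end{lemma}

By Lelong's inequality~\cite[Chapter III]{Dem}, the ball of radius $\sigma$ about $P_0$ meets $\overline\cB$ in volume at least $\pi^d\sigma^{2d}/d!$. Together with Lemma~\ref{volume}, summed over $R=2,3,\dots$, this gives
\begin{equation}\label{moments}
\int e^{-\phi}\ge(\sigma/2)^{N^C},\qquad \mathbb E\,e^{\phi/2}\le(2/\sigma)^{N^C}.
\end{equation}
In particular $\mathbb E(1+\phi)^4\lesssim1$. Also $\mathbb E\|P-P_0\|^2\le N^C\sigma^2\log(2/\sigma)$, so the distribution is indeed concentrated near $P_0$.

The next lemma turns these exponential bounds on the size of $f$ into a polynomial bound on its logarithmic derivative.

\begin{lemma}\label{logder}
Let $f(P,\mu)$ be a tame vector that is not identically zero on $\widehat\cB$, and let $df$ be its differential along $\widehat\cB$. With probability at least $1-\tau/(5N^2)$, we have $f\ne0$ and $\|df\|\lesssim\|f\|$.
\end{lemma}

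\begin{proof}
We first reduce to the case
\begin{equation}\label{upper}
\|f\|\le(2+\|P\|)^{N^C}\quad\text{on }\widehat\cB.
\end{equation}
Write $L_P=\lambda X+Y$, and let $r$ be its normal rank, which is also the rank of $X$. Let $h(P)$ be an $r\times r$ minor of $X$ that is not identically zero on $\cB$. Since $\mu_iX+Y$ has rank less than $r$, the $r$-th singular value of $\mu_iX$ is at most $\|Y\|$. Hence $|h|$ and $|h\mu_i|$ are at most $\|L_P\|^r$. So $h$ and $h^{\deg f}f$ are tame and satisfy~\eqref{upper}. The assertion for these two, with half the failure probability, implies the assertion for $f$.

Assume~\eqref{upper} and put $u=\log\|f\|^2$. By Lemma~\ref{volume} and~\eqref{moments}, there is $b\lesssim1$ such that $u<-b$ has probability at most $\tau/(20N^2)$. Let $\nabla^2=\sum_a\partial_a\bar\partial_a$, computed in holomorphic coordinates that are orthonormal at the point considered. As the metric is K\"ahler, this is a quarter of the Laplace--Beltrami operator. We have
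\[
\nabla^2u=\frac{\|df\|^2}{\|f\|^2}-|\partial u|^2\ge0,\qquad
\nabla^2e^{-\phi}=\Big(|\partial\phi|^2-\frac d{\sigma^2}\Big)e^{-\phi}\le\frac{\phi}{\sigma^2}e^{-\phi}.
\]
Let $\psi(u)=\max(u+b+1,0)^3$. The function $\nabla^2\psi(u)=\psi'(u)\nabla^2u+\psi''(u)|\partial u|^2$ is nonnegative, and it is at least $\|df\|^2/\|f\|^2$ where $u\ge-b$. We claim that
\begin{equation}\label{green}
\mathbb E\,\nabla^2\psi(u)\le\sigma^{-2}\,\mathbb E\,[\phi\,\psi(u)].
\end{equation}

To justify this integration by parts, take a polynomial $h_0(P)$, of any degree, that vanishes on $\overline\cB\setminus\cB$ but on no component of $\cB$. For $\varepsilon>0$ put $u_\varepsilon=u+\varepsilon\log|h_0|^2$. Then $\psi(u_\varepsilon)$ is $C^2$ and has nonnegative Laplacian. By~\eqref{upper}, its support is compact in $\widehat\cB$ over every closed bounded set of polynomials. Green's identity therefore applies to $\psi(u_\varepsilon)$ and $\chi(\phi/R)e^{-\phi}$, where $\chi$ is a smooth cutoff function. Let $R\to\infty$ and then $\varepsilon\to0$. Fatou's lemma on the left and dominated convergence on the right give~\eqref{green}.

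By~\eqref{upper}, $\psi(u)\lesssim(1+\phi)^3$. So the right side of~\eqref{green} is $\lesssim1$, and Markov's inequality completes the proof.
\end{proof}

If $L_P=EK(\mu)F^{-1}$, the QR decompositions of $E$ and $F$ show that $L_P$ is unitarily equivalent to a pencil $L$ as in Lemma~\ref{tri}. We call $L$ a \emph{triangular form} of $L_P$. Let $\Xi_i$ be the constant $p\times q$ matrix that has the entries $x_j$ of $L$ in the regular cells of the $i$-th Jordan block, and zeros elsewhere. Put
\[
\cU^+=\cU(\mu)+\operatorname{span}\{\Xi_1,\dots,\Xi_s\}.
\]
Note that $\lambda\Xi_i-\mu_i\Xi_i\in\cU(\mu)$.

\begin{theorem}\label{cond}
With probability at least $1-\tau$, the pencil $L_P$ has a triangular form $L=\lambda X+Y$ with the following properties.
\begin{enumerate}
\item[(a)] The numbers $\|L\|$, $|\mu_i|$, $|\mu_i-\mu_l|^{-1}$ for $i\ne l$, and $|x_j|^{-1}$ are all $\lesssim1$.
\item[(b)] For each singular cell there are matrices $X_j',Y_j'$ of norm $\lesssim1$ with
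\[
X_{jj}X_j'+Y_{jj}Y_j'=(e_j+1)I,\qquad X_j'X_{jj}+Y_j'Y_{jj}=e_jI.
\]
\item[(c)] $\|S_\low\|+\|T_\low\|\lesssim\dist(\cT(S,T),\cU^+)$ for all $S,T$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a point $(EK(\mu)F^{-1},\mu)$ of $\widehat\cC$, let $\omega_j$ be the exterior product of the first $p_1+\dots+p_j$ columns of $E$. Let $\omega_j'$ be that of the first $q_1+\dots+q_j$ columns of $F$. Define
\[
\gamma_j=\alpha_j\log\frac{\|\omega_j\|}{\|\omega_{j-1}\|}-\beta_j\log\frac{\|\omega'_j\|}{\|\omega'_{j-1}\|},
\]
where $(\alpha_j,\beta_j)$ is $(e_j+1,e_j)$ for a singular cell and $(1,1)$ for a regular cell. By Lemma~\ref{tri}, the subspaces $[\omega_j]$, $[\omega_j']$ and the numbers $\gamma_j$ do not depend on the choice of $E,F$. They are smooth functions on $\widehat\cC$. For a regular cell, $\gamma_j=\log|x_j|$.

\emph{Derivatives along $\widehat\cB$.} The linear system $L_PF=EK(\mu)$ has constant rank on $\widehat\cB$, and its coefficients are affine in $(P,\mu)$. At one point of $\widehat\cB$ choose a nonzero minor of maximal order. Set the free unknowns equal to this minor times a vector $\xi$, and solve by Cramer's rule. At the chosen point, $\det E\det F$ is a nonzero polynomial in $\xi$ of degree $N$. So it is nonzero for some $\xi$ with entries in $\{0,\dots,N\}$. With this $\xi$, the matrices $E(P,\mu)$ and $F(P,\mu)$ are tame. By Lemma~\ref{volume}, they are nonsingular solutions almost everywhere on $\widehat\cB$.

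Apply Lemma~\ref{logder} to all the resulting $\omega_j,\omega_j'$ and to all $\mu_i$ and $\mu_i-\mu_l$. Use~\eqref{moments} to ensure $\|P\|\lesssim1$. With probability at least $1-\tau$, the differentials along $\widehat\cB$ of
\begin{equation}\label{list}
[\omega_j],\quad[\omega_j'],\quad\gamma_j,\quad\log\mu_i,\quad\log(\mu_i-\mu_l)
\end{equation}
then have norms $\lesssim1$. Here the Grassmannians carry their standard metrics.

\emph{Derivatives along $\widehat\cC$.} Pass to the unitary coordinates of the triangular form $L$, and consider the curve $e^{tS}Le^{-tT}$, whose tangent is $\cT(S,T)$. The derivatives of $[\omega_j]$ and $[\omega_j']$ along it are the lower left corners of $S$ and $T$ for the cut after cell $j$. The derivative of $\gamma_j$ is $\operatorname{Re}(\alpha_j\tr S_{jj}-\beta_j\tr T_{jj})$, and $\mu$ is constant. All these derivatives are $\lesssim\|(S,T)\|$. By Lemma~\ref{product}(a), the differentials of~\eqref{list} have norms $\lesssim1$ on the whole tangent space of $\widehat\cC$.

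\emph{Proof of (c).} The pencils $EK(\mu')F^{-1}$ with triangular $E,F$ all have the same subspaces $[\omega_j],[\omega_j']$. By Lemma~\ref{tri}, varying $E,F$ gives the tangent vectors $\cU(\mu)$ at $L$, and varying $\mu_i$ gives $-\Xi_i$ modulo $\cU(\mu)$. So $\cU^+$ is tangent to $\widehat\cC$, and the differentials of the subspaces vanish on it. Applying them to $\cT(S,T)-\Delta$ with $\Delta\in\cU^+$ proves (c).

\emph{Proof of (a).} Along $\Xi_i$ the derivative of $\mu_i-\mu_l$ is $-1$, so $|\mu_i-\mu_l|^{-1}\lesssim\|\Xi_i\|\lesssim1$. Along $\lambda\Xi_i$ the derivative of $\log\mu_i$ is $-1$, so $|\mu_i|\lesssim|\mu_i|\,\|\Xi_i\|\le\|Y\|$. Varying $x_j$ alone in $\gamma_j=\log|x_j|$ gives $|x_j|^{-1}\lesssim1+|\mu_i|\lesssim1$.

\emph{Proof of (b).} Given $S',T'$, let $\Delta\in\cU(\mu)$ have the block $S'L_{jj}-L_{jj}T'$ in cell $j$ and zeros elsewhere. Write $\Delta=\cT(S,T)$ with $S,T$ triangular. By the last assertion of Lemma~\ref{tri}, applied to $(S_{jj}-S',T_{jj}-T')$, the derivative of $\gamma_j$ along $\Delta$ is $\operatorname{Re}((e_j+1)\tr S'-e_j\tr T')$. Hence
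\[
|(e_j+1)\tr S'-e_j\tr T'|\lesssim\|S'L_{jj}-L_{jj}T'\|.
\]
The linear functional on the left can therefore be written as
\[
\tr X_j'(S'X_{jj}-X_{jj}T')+\tr Y_j'(S'Y_{jj}-Y_{jj}T')
\]
with $\|(X_j',Y_j')\|\lesssim1$. Comparing the coefficients of $S'$ and $T'$ proves (b).
\end{proof}

\section{Recovery of minimal indices and eigenvalues from linear systems}\label{systems}

For a pencil $L=\lambda X+Y$ and $\theta\in\C$, consider the system
\begin{equation}\label{sys1}
\begin{aligned}
XV+YW-(\theta+1)S&=-I_p,&\qquad SX-XT&=0,\\
\theta T-VX-WY&=I_q,& SY-YT&=0
\end{aligned}
\end{equation}
in the unknowns $S,T,V,W$, and the system
\begin{equation}\label{sys2}
\tfrac12\big(L(\theta)VX+XVL(\theta)\big)+\cD W=X,\qquad-\cD V=0
\end{equation}
in the unknowns $V,W$. Both are covariant under strict equivalence. Their solutions will give the values of
\[
g_1(\theta)=\sum_{j\text{ singular}}\frac{q_j-p_j}{\theta-e_j},\qquad g_2(\theta)=\sum_{i=1}^s\frac{a_i}{\theta-\mu_i}.
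\]
In this section $L$ is a triangular form with the properties in Theorem~\ref{cond}. Let $\cW$ be the space of triangular $q\times p$ matrices $W$ whose singular diagonal cells vanish and which satisfy $\tr(\Xi_iW)=0$ for all $i$.

\begin{lemma}\label{solve}
Every strictly triangular $p\times q$ matrix $G$ equals $\cD W$ for some $W\in\cW$ with $\|W\|\lesssim\|G\|$.
\end{lemma}

\begin{proof}
The map $\cD$ sends $\cW$ into the strictly triangular matrices. Under the trace pairing, the dual of the latter space consists of the strictly block lower $q\times p$ matrices $V$. By~\eqref{ident} and duality, it suffices to prove for such $V$ that
\[
\|V\|\lesssim\zeta:=\dist(\cD V,\cW^\perp),
\]
where $\cW^\perp$ is the annihilator of $\cW$. This annihilator is spanned by the strictly triangular matrices, the matrices supported on singular diagonal cells, and the $\Xi_i$. Both $\cW^\perp$ and $\lambda\cW^\perp$ thus lie in $\cU^+$. So~\eqref{ident} and Theorem~\ref{cond}(c) give
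\[
\|(VX)_\low\|+\|(VY)_\low\|\lesssim\zeta.
\]

Let $v=(v_1,\dots,v_j,0,\dots,0)$ be a row of $V$ in block row $j+1$. We have just shown that the first $j$ blocks of $vL$ are $\lesssim\zeta$. If $p_j=0$, then $j=1$ and $v=0$. Otherwise, let $S$ be zero except for one row in block row $j$, which equals $v$. Then $\cT(S,0)=SL$ is at distance $\lesssim\zeta$ from a strictly triangular pencil. Theorem~\ref{cond}(c) gives $\|(v_1,\dots,v_{j-1})\|\lesssim\zeta$, and so $\|v_jL_{jj}\|\lesssim\zeta$.

For a regular cell, Theorem~\ref{cond}(a) now gives $\|v_j\|\lesssim\zeta$. For a singular cell, the first identity in Theorem~\ref{cond}(b) does so, because only the last cell can have $e_j=-1$.
\end{proof}

\begin{theorem}\label{cert}
\begin{enumerate}
\item[(a)] If $\theta$ has distance at least $\rho>0$ from all the $e_j$, then~\eqref{sys1} has a solution with $\tr T-\tr S=g_1(\theta)$.
\item[(b)] If $\theta$ has distance at least $\rho>0$ from all the $\mu_i$, then~\eqref{sys2} has a solution with $\tr(XV)=g_2(\theta)$.
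\end{enumerate}
In both cases the solution has norm $\lesssim(1+|\theta|)(1+1/\rho)$.
\end{theorem}

\begin{proof}
(a) Put $z_j=1/(\theta-e_j)$. Let $S_0,T_0$ be block diagonal, equal to $z_jI$ on the singular cells and to zero on the regular ones. Then $\cT(S_0,T_0)=\lambda G_1+G_0$ is strictly triangular. Solve $\cD W_0=G_0$ and $\cD W_1=G_1$ by Lemma~\ref{solve}. By~\eqref{ident},
\[
(S,T)=(S_0,T_0)-(XW_0,W_0X)+(YW_1,W_1Y)\in\ker\cT.
\]
The singular diagonal cells of $S$ and $T$ are still $z_jI$. On the $i$-th Jordan block their diagonal entries have the sum $-\tr(\Xi_iW_0)-\mu_i\tr(\Xi_iW_1)=0$. These entries are equal by Lemma~\ref{tri}, so they vanish. In particular $\tr T-\tr S=g_1(\theta)$.

Now take $(V,W)$ block diagonal, equal to $z_j(X_j',Y_j')$ on the singular cells and to $(-1/x_j,0)$ on the regular ones. By Theorem~\ref{cond}(b), the two equations on the left of~\eqref{sys1} hold on the diagonal cells. It remains to add a pair $(V',W')$ with
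\[
XV'+YW'=R_1,\qquad V'X+W'Y=R_2
\]
for given strictly triangular $R_1,R_2$. The functional $(S',T')\mapsto\tr(R_1S')-\tr(R_2T')$ depends only on $S'_\low$ and $T'_\low$. By Theorem~\ref{cond}(c), its modulus is $\lesssim\|(R_1,R_2)\|\,\|\cT(S',T')\|$. It therefore equals $\tr V'(S'X-XT')+\tr W'(S'Y-YT')$ for some pair with $\|(V',W')\|\lesssim\|(R_1,R_2)\|$. This is the required pair.

(b) Let $V_0$ have the entry $1/(x_j(\theta-\mu_i))$ in each regular cell $j$ of the $i$-th Jordan block, and zeros elsewhere. Then $\cD V_0$ is strictly triangular. By Lemma~\ref{solve} there is $V\in V_0+\cW$ with $\cD V=0$. Since $(XV,VX)\in\ker\cT$, the diagonal entries of $XV$ on the $i$-th Jordan block are equal. Their sum is $\tr(\Xi_iV)=a_i/(\theta-\mu_i)$. Hence $V$ has the same diagonal cells as $V_0$, and $\tr(XV)=g_2(\theta)$.

The first term of~\eqref{sys2} therefore agrees with $X$ on the regular cells and vanishes on the singular ones. By Theorem~\ref{cond}(b),
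\[
X_{jj}Y_j'Y_{jj}-Y_{jj}Y_j'X_{jj}=X_{jj}(e_jI-X_j'X_{jj})-\big((e_j+1)I-X_{jj}X_j'\big)X_{jj}=-X_{jj}.
\]
So if $W$ equals $-Y_j'$ on the singular cells and zero elsewhere, the residual in~\eqref{sys2} is strictly triangular. Lemma~\ref{solve} removes it.

The norm bounds follow from the constructions, each of which has a bounded number of steps.
\end{proof}

The systems may have many tiny singular values, and their solutions need not be stable. The two traces are stable nevertheless, for the following reason.

\begin{lemma}\label{tikh}
Let $M=M^T$ and $Mx=b$. Suppose that $\|\tilde M-M\|_2\le\varepsilon$ and $\|\tilde b-b\|\le\varepsilon$, where $\varepsilon>0$. If $\tilde x$ minimizes $\|\tilde Mw-\tilde b\|^2+\varepsilon^2\|w\|^2$ over $w$, then
\[
|\tilde b^T\tilde x-b^Tx|\le4\varepsilon(1+\|x\|)^2.
\]
\end{lemma}

\begin{proof}
Put $\xi=1+\|x\|$. The objective at $w=x$ is at most $2\varepsilon^2\xi^2$. Hence $\|\tilde x\|\le\sqrt2\xi$ and $\|M\tilde x-b\|\le2\sqrt2\varepsilon\xi+\varepsilon\le4\varepsilon\xi$. The result follows from
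\[
\tilde b^T\tilde x-b^Tx=(\tilde b-b)^T\tilde x+x^T(M\tilde x-b).\qedhere
\]
\end{proof}

Both systems are symmetric for the trace pairing. Indeed, their left sides are the gradients of the quadratic forms
\[
\tfrac\theta2\tr T^2-\tfrac{\theta+1}2\tr S^2+\tr V(SX-XT)+\tr W(SY-YT)
\]
and $\frac12\tr(VL(\theta)VX)+\tr(V\cD W)$. The quantity $b^Tx$ is $\tr T-\tr S$ for~\eqref{sys1} and $\tr(XV)$ for~\eqref{sys2}.

Given $\tilde L$ with $\|\tilde L-L_P\|\le\delta\le1$, form the two systems from $\tilde L$. The hypotheses of Lemma~\ref{tikh} hold with $\varepsilon=6(1+|\theta|)(1+\|\tilde L\|)\delta$. Denote the resulting numbers $\tilde b^T\tilde x$ by $\tilde g_1(\theta)$ and $\tilde g_2(\theta)$. Each is computed from $\tilde L$ and $\delta$ alone, in $O(N^6)$ operations. Unitary equivalence preserves the norms and traces in Theorem~\ref{cert}, so
\begin{equation}\label{oracle}
|\tilde g_\nu(\theta)-g_\nu(\theta)|\lesssim\delta\,(1+|\theta|)^3(1+1/\rho)^2,\qquad\nu=1,2,
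\end{equation}
whenever $\theta$ has distance at least $\rho$ from the poles of $g_\nu$.

\section{Smoothed analysis and global backward error of the recovered eigenstructure}\label{algorithm}

The algorithm receives $m,n,k$, a pencil $\tilde L$ and a bound $\delta$ on its error. It has three steps.

\begin{enumerate}
\item For each integer $e$ with $|e|\le N$, round $\frac1{8N}\tilde g_1(e+\frac1{8N})$ to the nearest integer $\ell$. If $e\ge0$, report $\ell$ right minimal indices equal to $e-k+1$. If $e<0$, report $-\ell$ left minimal indices equal to $-e-1$. The normal rank is $n$ minus the number of right minimal indices.

\item Locate the eigenvalues by Weyl's quadtree method, starting with the square of side $2\delta^{-1/8}$ centred at $0$. For a square with centre $z$ and circumradius $r$, evaluate $\tilde g_2$ at the points
\[
z+r(1+l/N)w,\qquad l=0,\dots,N,\quad w^{N+1}=1.
\]
Keep the square if some value has modulus at least $1/(8r)$. Divide the kept squares into four and repeat. Stop after testing the first level with $r\le\sqrt\delta$.

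\item Group the final centres that are within $40Nr$ of one another. Choose one centre $z$ from each group and put $\theta_\pm=z\pm40Nr$. Report the multiplicity $a$, the integer nearest to
\[
\frac{\theta_+-\theta_-}{1/\tilde g_2(\theta_+)-1/\tilde g_2(\theta_-)},
\]
and the eigenvalue $\tilde\mu=\theta_+-a/\tilde g_2(\theta_+)$.
\end{enumerate}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. Let $\cB$ be any nonderogatory bundle of $m\times n$ polynomials of grade $k$. Let $P_0\in\overline\cB$ with $\|P_0\|\le1$, let $0<\sigma,\tau\le1$, and put $\Gamma=N/(\sigma\tau)$. Draw $P$ from the smoothed distribution of Definition~\ref{model}.

With probability at least $1-\tau$, the following hold for every $0<\delta\le\Gamma^{-2c}$ and every pencil $\tilde L$ with $\|\tilde L-L_P\|\le\delta$. In particular they hold for $\tilde L=L_{\tilde P}$ whenever $\|\tilde P-P\|\le\delta$.
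\begin{enumerate}
\item[(a)] The algorithm returns the normal rank and the left and right minimal indices of $P$ exactly.
\item[(b)] It returns exactly $s$ pairs $(\tilde\mu_i,a_i)$, with the correct multiplicities $a_i$ and with $|\tilde\mu_i-\mu_i|\le\Gamma^c\delta$.
\item[(c)] Its output is the exact complete eigenstructure of a polynomial $P+\Delta P$ of grade $k$ with $\|\Delta P\|\le\Gamma^c\delta$.
\item[(d)] It uses $O(N^{11}\log(1/\delta))$ arithmetic operations.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Theorem~\ref{cond}, so that~\eqref{oracle} holds, and we take $c$ sufficiently large.

(a) Since $\sum|q_j-p_j|\le N$, the number $\frac1{8N}g_1(e+\frac1{8N})$ is within $1/7$ of the residue of $g_1$ at $e$. By~\eqref{oracle}, replacing $g_1$ by $\tilde g_1$ changes it by less than $1/4$. So Step 1 finds all the residues, which count the singular blocks of $L_P$ of each size.

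(b) All the $\mu_i$ lie in the initial square. In Step 2 we have $|\theta|\le5\delta^{-1/8}$ and $\sqrt\delta/2<r\le2\delta^{-1/8}$. At a sample point whose distance from the eigenvalues is at least $r/(2N)$, the bound~\eqref{oracle} gives $r|\tilde g_2-g_2|\lesssim\delta^{1/8}$. Hence at such a point
\begin{equation}\label{sample}
|\tilde g_2(\theta)-g_2(\theta)|\le\frac1{16r}.
\end{equation}
If no eigenvalue is within $20Nr$ of $z$, then $|g_2|\le1/(18r)$ at all sample points, and the square is discarded.

Suppose that the square contains an eigenvalue. One of the $N+1$ sample circles, of radius $r'\in[r,2r]$ say, has distance at least $r/(2N)$ from all the eigenvalues. Put
\[
f(w)=\prod_i(z+r'w-\mu_i)^{a_i}=\sum_{j\le N}c_jw^j,
\]
so that $f'(w)/f(w)=r'g_2(z+r'w)$. If $|f'|\le|f|/2$ at all the $(N+1)$-th roots of unity, Parseval's identity gives $\sum j^2|c_j|^2\le\frac14\sum|c_j|^2$. Then $\sum_{j\ge1}j^2|c_j|^2\le|c_0|^2/3$, and the Cauchy--Schwarz inequality gives
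\[
\sum_{j\ge1}|c_j|\le\frac{\pi}{\sqrt{18}}|c_0|<|c_0|.
\]
This is impossible, since $f$ has a zero in the closed unit disc. So $|g_2|>1/(4r)$ at some sample point of that circle, and the square is kept by~\eqref{sample}.

Since $|\mu_i-\mu_l|^{-1}\lesssim1$, the groups in Step 3 correspond bijectively to the eigenvalues. For the group of $\mu_i$ we have $20Nr\le|\theta_\pm-\mu_i|\le60Nr$ and $|\theta_\pm|\lesssim1$, while $\sqrt\delta/2<r\le\sqrt\delta$. By~\eqref{oracle},
\[
\Big|\tilde g_2(\theta_\pm)-\frac{a_i}{\theta_\pm-\mu_i}\Big|\lesssim1,
\qquad\text{and hence}\qquad
\Big|\frac1{\tilde g_2(\theta_\pm)}-\frac{\theta_\pm-\mu_i}{a_i}\Big|\lesssim\delta.
\]
So the quotient in Step 3 differs from $a_i$ by $\lesssim\sqrt\delta$, and $|\tilde\mu_i-\mu_i|\lesssim\delta$.

(c) Let $L$ be the triangular form. The pencil $L-\sum_i(\tilde\mu_i-\mu_i)\Xi_i$ lies in $\cU(\tilde\mu)$, where the pencils strictly equivalent to $K(\tilde\mu)$ are dense. So one of them is at distance $\lesssim\delta$ from $L$. Undo the unitary equivalence and apply Theorem~\ref{gbs}.

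(d) A kept square has its centre within $20Nr$ of an eigenvalue. So each of the $O(\log(1/\delta))$ levels has $O(N^3)$ squares. Each square needs $O(N^2)$ evaluations of cost $O(N^6)$, and this dominates the other steps.
\end{proof}

\begin{remark}
The companion form may be replaced by a g-linearization in $\mathbb L_1(P)$ of full $Z$-rank, or by a trimmed version of one. By~\cite[Section 5]{DB}, such a pencil has the form $G\left[\begin{smallmatrix}L_P\\0\end{smallmatrix}\right]$ or $GL_P$ with $G$ nonsingular. The solutions in Theorem~\ref{cert} extend to the zero rows by $S=I/(\theta+1)$, and they transform with $G$. So parts (a) and (b) of Theorem~\ref{main} hold with $\Gamma$ multiplied by $\|G\|+\|G^{-1}\|$, once the zero left minimal indices due to the zero rows are removed. The perturbed pencil need not be a g-linearization of any polynomial.
\end{remark}

\begin{remark}
The restriction to nonderogatory eigenvalues enters in Theorem~\ref{cert}. The freedom to move $\mu_i$ controls one trace, $\tr(\Xi_iW)$. For a single Jordan block this trace determines the whole diagonal of an element of $\ker\cT$, but for several blocks with the same eigenvalue it does not. The centre $P_0$ may be derogatory and may have infinite eigenvalues. However, the theorem does not treat distributions that keep an eigenvalue derogatory or hold it at a prescribed point such as $\infty$.
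\end{remark}

\section{Conclusion}

For rectangular matrix polynomials, global backward stability shows that a computed eigenstructure is compatible with the data. We have shown that on every nonderogatory bundle the correct eigenstructure can be recovered as well, for most polynomials near any given one, in polynomial time and from inverse polynomial noise. The recovered eigenstructure also has a small global backward error.

The result is one of complexity. We have counted exact arithmetic operations, we have not optimized the exponents, and the algorithm as it stands is much more expensive than the staircase algorithm. It remains to treat derogatory eigenvalues, to reduce the cost, and to compute the nearby polynomial of Theorem~\ref{main}(c) together with its minimal bases.

\section{Appendix: Proof of Lemma~\ref{volume}}

We first prove the same statements for $\widehat\cC$, with $\|L\|\le R$ and a tame polynomial $f(L,\mu)$ that is not identically zero on $\widehat\cC$.

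Let $L=EK(\mu)F^{-1}$. Apply Gaussian elimination with partial pivoting to $E$ and $F$, and move the block diagonal parts of the lower factors into the upper ones. This gives
\[
L=\Pi_1E_-L'F_-\Pi_2,\qquad L'\in\cU(\mu),
\]
where $\Pi_1,\Pi_2$ are permutation matrices and $E_-,F_-$ are block lower triangular with identity diagonal blocks. These two matrices and their inverses have norms at most $e^{N^C}$.

If $|\mu_i|\le1$, write the regular cells of the $i$-th Jordan block of $L'$ as $y_j(\lambda-\nu_i)$, with $\nu_i=\mu_i$. Otherwise write them as $y_j(\nu_i\lambda-1)$, with $\nu_i=1/\mu_i$. Take as parameters the $\nu_i$, the $y_j$ and the other free entries of $E_-,F_-,L'$. By~\eqref{dimC} there are exactly $D=\dim\cC$ of them, and they have modulus at most $R'=e^{N^C}R$.

The part of $\widehat\cC$ where $\|L\|\le R$ is thus covered by at most $p!\,q!\,2^s$ parametrizations. Each is defined on the polydisc of radius $R'$ in $\C^D$, where its pencil component has Lipschitz constant at most $(R')^C$. The area formula gives the first statement.

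Each parametrization reaches a Zariski dense subset of $\widehat\cC$, because generic $E,F$ have LU decompositions with any prescribed permutations. So $f$ becomes a nonzero Laurent polynomial in the parameters. Multiplying it by a monomial in the $\nu_i$ gives a nonzero integer polynomial $f_0$ of degree at most $N^C$, and $|f_0|\le|f|$ when all $|\nu_i|\le1$.

Factor $f_0$ as a polynomial in its first variable, then factor its leading coefficient as a polynomial in the second variable, and so on. The process ends with a nonzero integer and produces at most $\deg f_0$ linear factors. Hence $|f_0|\ge\varepsilon^{\deg f_0}$ unless one of these factors has modulus less than $\varepsilon$. By Fubini's theorem, this happens on a fraction at most $\varepsilon^2\deg f_0$ of the polydisc. The area formula now gives the second statement for $\widehat\cC$.

To pass to $\widehat\cB$, let $\Omega$ be a measurable subset on which $\|P\|\le R$. Let $\Omega'\subset\widehat\cC$ be its image under~\eqref{chart}, with $\|Z\|\le1$ and $B$ ranging over the ball of Lemma~\ref{product}(b). For fixed $B$, the map $(P,Z)\mapsto(A_P+ZB_0)F(B)^{-1}$ is a linear isomorphism whose inverse has norm at most $N^C$. The coarea formula for the orthogonal projection onto the block $B$ therefore gives
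\[
\vol\Omega'\ge e^{-N^C}\vol\Omega.
\]
Since $\|L\|\le N^CR$ on $\Omega'$, the first statement follows for $\widehat\cB$.

Finally, given $f(P,\mu)$, multiply $f(AF(B)\Lambda,\mu)$ by the denominator of $F(B)$ raised to the power $\deg f$. The result is a tame polynomial $f_1(L,\mu)$ that is not identically zero on $\widehat\cC$, and $|f_1|\le e^{N^C}|f|$ at corresponding points of $\Omega'$ and $\Omega$. Applying the second statement for $\widehat\cC$ to $f_1$ completes the proof. \hfill$\square$

\end{document}
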